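# Belief Propagation for the Maximum-Weight Independent Set Problem with Stable Weights or Clique Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Max-product belief propagation (BP) is a message-passing heuristic that can be applied to the maximum-weight independent set (MWIS) problem. We consider its synchronous version, started from zero messages, on connected graphs with positive weights. Cornelissen and Manthey proved that BP is correct for all weights with a unique MWIS if and only if the graph is bipartite and has at most one cycle. We extend this theorem in two directions.

First, we determine an exact stability threshold for every graph. Call weights γ-LP-stable if the LP relaxation keeps the same unique, integral optimum when each weight is multiplied by a factor in [1, γ]. On bipartite graphs this is Bilu–Linial stability. We show that BP is correct for all γ-LP-stable weights on G if and only if γ ≥ τ(G), where τ(G) is an explicit edge density. For Bilu–Linial stability on arbitrary graphs of maximum degree Δ, we show that the worst-case threshold is Θ(Δ²).

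Second, we replace the edge constraints by any family of clique constraints that covers the edges. We characterize the families for which BP is correct for all weights with a unique MWIS. They are built by nesting bipartite matching problems, and a node may lie in arbitrarily many constraints. For these families we bound the number of iterations, tightly up to a constant factor in the worst case.

## 1 Introduction

Belief propagation (BP), due to Pearl [12], runs the dynamic program for trees on graphical models that need not be trees. On models with cycles its max-product version can oscillate. Combinatorial optimization problems are a natural setting in which to ask exactly when this happens.

Bayati, Shah, and Sharma [3] proved that BP solves bipartite matching whenever the optimum is unique. Similar results hold for minimum-cost flow [10], and for matching in general graphs if the LP relaxation has a unique optimum that is integral [2, 14]. Park and Shin [11] gave a general sufficient condition of this kind. It requires every variable to occur in at most two constraints.

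The maximum-weight independent set (MWIS) problem violates this requirement. Sanghavi, Shah, and Willsky [15] studied BP for the formulation with one constraint per edge, which we call BP-MWIS. They showed that integrality of the LP optimum is necessary for correctness but not sufficient. Even and Halabi [8] extended the necessary condition to packing and covering programs. The work closest to ours is by Cornelissen and Manthey [7]. They proved that BP-MWIS is correct for all weights with a unique MWIS exactly on the graphs with no odd cycle and at most one even cycle.

Their theorem leaves two questions open. On a graph outside this small class, how pronounced must the optimum be for BP to find it? And what happens for the stronger formulations of the problem that use cliques instead of edges?

For the first question we use multiplicative perturbations of the weights, following Bilu and Linial [4]. Let $e(S,T)$ be the number of edges between $S$ and $T$, and define

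$$\tau(G)=\max\left\{1,\ \max_{S,T}\frac{e(S,T)-|T|}{|S|}\right\},\tag{1}$$

where $T$ ranges over the independent sets and $S$ over the nonempty subsets of $V\setminus T$. We prove that BP-MWIS is correct for all γ-LP-stable weights (Section 1.2) if and only if $\gamma\ge\tau(G)$. The case of bipartite $G$ and $\gamma=1$ is the bipartite case of [7]. For $\gamma>\tau(G)$, our bound on the number of iterations depends only logarithmically on the weights.

For Bilu–Linial stability on graphs of maximum degree Δ, we show that BP-MWIS needs $\gamma=\Theta(\Delta^2)$ in the worst case. In comparison, $\gamma=\Delta$ suffices for both the greedy algorithm and the LP relaxation (see Angelidakis et al. [1]).

For the second question we consider any family of cliques that covers the edges. We prove that BP is correct for all weights with a unique MWIS if and only if two conditions hold: the factor graph has no odd cycle, and for every set $U$ of nodes, at most $|U|$ of the cliques contain two or more nodes of $U$. This contains the whole theorem of [7], as well as the correctness of BP for bipartite matching. We also improve the bound of $O(n^2w^*/\delta)$ iterations, which follows from the proof in [7], to $O(nw^*/\delta)$. Here $w^*$ is the largest weight and δ is the gap between the two heaviest independent sets.

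Sections 1.1 and 1.2 define the formulations and the notions of stability. Section 2 describes the algorithm. Section 3 treats stable weights, and Section 4 treats clique constraints.

Throughout, $G=(V,E)$ is connected, has $n\ge2$ nodes, and has maximum degree Δ. All weights $w(v)$ are positive, and $w(S)=\sum_{v\in S}w(v)$. We write $N(v)$ and $N(S)$ for sets of neighbors, and $a_+=\max\{a,0\}$.

### 1.1 Maximum-Weight Independent Set Problem

A *clique family* $\mathcal K$ is a family of cliques of $G$, each with at least two nodes, such that every edge lies in one of them. Repeated cliques are allowed. The MWIS problem is the integer version of

$$\max\ \sum_{v\in V}w(v)x_v\quad\text{s.t.}\quad\sum_{v\in K}x_v\le1\ \text{ for all }K\in\mathcal K,\qquad x\ge0.$$

We call this program LP-$\mathcal K$, and LP-MWIS if $\mathcal K=E$.

The *factor graph* $H$ is the bipartite graph on $V\cup\mathcal K$ that joins each clique to its nodes. We reserve the word "node" for elements of $V$, and use "vertex" for both nodes and cliques. A cycle of $H$ is *odd* or *even* according to the number of its nodes.

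**Theorem 1.1** (Commoner [5]; see also [6, 16]). *If $H$ has no odd cycle, then the constraint matrix of LP-$\mathcal K$ is totally unimodular. In particular, every feasible solution is a convex combination of incidence vectors of independent sets.*

### 1.2 Stable Weights

Let $\gamma\ge1$. A *γ-perturbation* of $w$ is a weight vector $w'$ with $w\le w'\le\gamma w$. The weights $w$ are *γ-stable* [1, 4] if some set $I$ is the unique MWIS for every γ-perturbation. They are *γ-LP-stable* if the incidence vector of some set $I$ is the unique optimum of LP-MWIS for every γ-perturbation.

Given an independent set $I$ and a set $S\subseteq V\setminus I$, we write $\Gamma(S)=N(S)\cap I$.

**Lemma 1.2.** *The weights are γ-LP-stable with optimum $I$ if and only if*

$$w(\Gamma(S))>\gamma\,w(S)\tag{2}$$

*for all nonempty $S\subseteq V\setminus I$. They are γ-stable with optimum $I$ if and only if (2) holds for all nonempty independent $S\subseteq V\setminus I$. On bipartite graphs the two notions coincide.*

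*Proof.* For necessity, multiply the weights in $S$ by γ. Changing the incidence vector of $I$ to $1/2$ on $S\cup\Gamma(S)$ gives a feasible solution of LP-MWIS. If $S$ is independent, then $(I\setminus\Gamma(S))\cup S$ is an independent set. Comparing these solutions with $I$ gives (2).

For sufficiency, let $x$ be feasible and let $w'$ be a γ-perturbation. Put $S_\theta=\{v\notin I\mid x_v>\theta\}$ and $T_\theta=\{u\in I\mid 1-x_u>\theta\}$. Then $\Gamma(S_\theta)\subseteq T_\theta$, and

$$w'(I)-\sum_v w'(v)x_v=\int_0^1\bigl(w'(T_\theta)-w'(S_\theta)\bigr)\,d\theta.$$

By (2), this is positive unless $x$ is the incidence vector of $I$. If $x$ is integral, then only independent sets $S_\theta$ occur.

In a bipartite graph, the two sides split $S$ into two independent sets with disjoint neighborhoods. Adding their inequalities gives (2) for $S$. □

## 2 Belief Propagation

We use the logarithmic form of max-product, in which each message is one number [8, 15]. The algorithm BP-$\mathcal K$ starts with $m^0_{K\to v}=0$ for all $v\in K\in\mathcal K$ and computes

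$$m^{k+1}_{K\to v}=\max_{u\in K\setminus\{v\}}\Bigl(w(u)-\sum_{K'\ni u,\ K'\ne K}m^k_{K'\to u}\Bigr)_+ .\tag{3}$$

The *belief* of $v$ in iteration $k$ is

$$b^k_v=w(v)-\sum_{K\ni v}m^k_{K\to v}.$$

Suppose that $I$ is the unique MWIS. The estimate of $v$ is *correct* in iteration $k$ if $v\in I$ and $b^k_v>0$, or if $v\notin I$ and $b_v^k<0$. The algorithm *converges to the correct solution* if all estimates are correct from some iteration on. BP-MWIS is the case $\mathcal K=E$.

**Theorem 2.1** (Even and Halabi [8, Corollary 5]). *If LP-$\mathcal K$ has an optimal solution with $0<x_v<1$, then $b^k_v\ge0$ for all even $k$ and $b^k_v\le0$ for all odd $k$.*

### 2.1 Computation Tree

The computation tree $\mathcal T^k(v)$ consists of the non-backtracking walks in $H$ that start at $v$ and have length at most $2k$. The parent of a walk is obtained by deleting its last step. Each walk is labeled with its last vertex, so the tree again has nodes and cliques. A tree node has the weight of its label. The nodes at distance $2k$ from the root are the *boundary nodes*.

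Every tree vertex other than a boundary node has exactly one neighbor for each neighbor of its label in $H$. A set of tree nodes is *independent* if no tree clique has two neighbors in it. The following standard fact holds because (3) is the dynamic program for this tree (see [8, 15]).

**Theorem 2.2.** *The belief $b^k_v$ equals the maximum weight of an independent set of $\mathcal T^k(v)$ that contains the root, minus the maximum weight of one that does not. For arbitrary real initial messages, the same holds after changing the weights of the boundary nodes.*

### 2.2 Monotonicity of BP-MWIS

For BP-MWIS we write $m_{u\to v}$ instead of $m_{\{u,v\}\to v}$. Then (3) becomes

$$m^{k+1}_{u\to v}=\bigl(b^k_u+m^k_{v\to u}\bigr)_+ .\tag{4}$$

The update (3) reverses the coordinatewise order, a well-known property of this recursion (see, for instance, [9]). Since $m^0\le m^j$ for all $j\ge0$, we obtain

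$$m^{k+j}\ge m^k,\ \ b^{k+j}\le b^k\quad(k\text{ even}),\qquad b^{k+j}\ge b^k\quad(k\text{ odd}).\tag{5}$$

**Lemma 2.3.** *Let $k$ be even and let $u,v$ be adjacent. If $b^{k+1}_u\le0$ and $b^k_v<0$, then $m^k_{u\to v}=m^{k+1}_{v\to u}=0$.*

*Proof.* By (4) and (5),

$$m^k_{u\to v}\le m^{k+2}_{u\to v}\le m^{k+1}_{v\to u}=\bigl(b^k_v+m^k_{u\to v}\bigr)_+ .$$

If $m^k_{u\to v}$ were positive, the last term would be smaller than the first. Hence both are zero. □

## 3 Convergence of BP-MWIS for Stable Weights

Our first main result identifies the quantity (1) as the stability threshold of $G$.

**Theorem 3.1.** *Let $\gamma\ge1$. BP-MWIS converges to the correct solution for all γ-LP-stable weights on $G$ if and only if $\gamma\ge\tau(G)$. If $G$ is bipartite, the same statement holds for γ-stable weights.*

This follows from Lemma 1.2 and Theorems 3.3 and 3.6 below. We note three special cases.

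- Take $\gamma=1$. The graphs on which BP-MWIS is correct whenever LP-MWIS has a unique optimum that is integral are exactly those with $\tau(G)=1$. They include all complete graphs.
- A bipartite graph has $\tau(G)=1$ if and only if no subgraph has more edges than nodes. This means that it has at most one cycle, as in [7].
- For $\Delta\ge2$ we have $\tau(G)\le\Delta-1$, because $e(S,T)\le\Delta\min\{|S|,|T|\}$. Equality holds for every Δ-regular bipartite graph, with $S$ and $T$ its two sides.

### 3.1 Weights for Which BP-MWIS Converges

We use a potential that measures the error of the current beliefs. Let $I$ be the unique MWIS. For $v\notin I$, let $d(v)=|N(v)\cap I|\ge1$. For even $k$, define

$$S_k=\{v\notin I\mid b^k_v\ge0\},\qquad \Phi_k=\sum_{v\in S_k}\bigl(w(v)+(d(v)-1)\,b^k_v\bigr).$$

By (5), $S_{k+2}\subseteq S_k$. Since $b^k_v\le w(v)$, we also have

$$w(S_k)\le\Phi_k\le\sum_{v\in S_k}d(v)w(v).\tag{6}$$

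**Lemma 3.2.** *Let $k$ be even. If $S_k=\emptyset$, then all estimates are correct from iteration $k+1$ on. In general, for $S=S_{k+2}$,*

$$w(\Gamma(S))+\sum_{u\in\Gamma(S)}\ \max_{v\in N(u)\cap S}b^{k+2}_v\ \le\ \Phi_k.\tag{7}$$

*Proof.* Let $u\in I$ satisfy $b^{k+1}_u\le0$. By Lemma 2.3, its neighbors outside $S_k$ send it zero in iteration $k+1$. Hence, by (4),

$$w(u)-b^{k+1}_u=\sum_{v\in N(u)\cap S_k}\bigl(b^k_v+m^k_{u\to v}\bigr).\tag{8}$$

The left-hand side is positive. So if $S_k=\emptyset$, no such $u$ exists, and the first claim follows from (5).

Now let $v\in S$ and $u\in N(v)\cap I$. No message to $v$ is smaller in iteration $k+2$ than in iteration $k$. Therefore

$$0\le b^{k+2}_v\le b^k_v+m^k_{u\to v}-m^{k+2}_{u\to v}=m^{k+1}_{v\to u}-m^{k+2}_{u\to v}\le-b^{k+1}_u.$$

Thus (8) applies to every $u\in\Gamma(S)$, and the sum of its left-hand sides is at least the left-hand side of (7). A node $v\in S_k$ receives messages of total value $w(v)-b^k_v$ in iteration $k$. It therefore contributes at most $d(v)b^k_v+w(v)-b^k_v$ to the sum of the right-hand sides. These contributions add up to $\Phi_k$. □

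**Theorem 3.3.** *Let $\tau=\tau(G)$, let $\gamma\ge\tau$, and let $w$ be γ-LP-stable. Then BP-MWIS converges to the correct solution. If $\gamma>\tau$, then all estimates are correct in every iteration*

$$k\ \ge\ 3+\frac{2\log\bigl(\Delta\,w(V)/\min_v w(v)\bigr)}{\log\bigl(1+(\gamma-\tau)/\Delta\bigr)}.$$

*Proof.* Let $k$ be even and let $S=S_{k+2}$. For $\theta\ge0$, put $S^\theta=\{v\in S\mid b^{k+2}_v>\theta\}$. The set $\Gamma(S^\theta)$ is independent, so (1) gives

$$|\Gamma(S^\theta)|\ge\sum_{v\in S^\theta}(d(v)-\tau).$$

Integrating over θ, we obtain

$$\sum_{u\in\Gamma(S)}\max_{v\in N(u)\cap S}b^{k+2}_v\ \ge\ \sum_{v\in S}(d(v)-\tau)\,b^{k+2}_v\ \ge\ \Phi_{k+2}-\tau\,w(S).$$

The last step uses $\tau\ge1$ and $b_v^{k+2}\le w(v)$. Together with (7), this yields

$$\Phi_k-\Phi_{k+2}\ \ge\ w(\Gamma(S_{k+2}))-\tau\,w(S_{k+2}).\tag{9}$$

By (2), the quantity $w(\Gamma(S))-\tau w(S)$ has a positive minimum over the finitely many nonempty sets $S\subseteq V\setminus I$. The potential is nonnegative, so $S_k$ is eventually empty. Lemma 3.2 now gives convergence.

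If $\gamma>\tau$, then (2) and (6) show that the right-hand side of (9) is at least $(\gamma-\tau)\Phi_{k+2}/\Delta$. Hence

$$w(S_{2j})\le\Phi_{2j}\le\Delta\,w(V)\Bigl(1+\frac{\gamma-\tau}{\Delta}\Bigr)^{-j}.$$

Once this is smaller than $\min_v w(v)$, the set $S_{2j}$ is empty, and Lemma 3.2 gives the bound. □

On a non-bipartite graph, γ-stability provides (2) only for independent sets. A sufficiently large γ makes up for this.

**Theorem 3.4.** *If $w$ is γ-stable and $\gamma\ge(\Delta+1)^2/4$, then BP-MWIS converges to the correct solution.*

*Proof.* Suppose not. Then the sets $S_k$ are eventually equal to a nonempty set $S$. By (6) and (7), $w(\Gamma(S))\le\sum_{v\in S}d(v)w(v)$.

We use the weighted Caro–Wei bound (see [13]). Order $S$ at random and keep the nodes that precede all their neighbors in $S$. A node $v$ has at most $\Delta-d(v)$ such neighbors. So there is an independent set $S'\subseteq S$ with

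$$w(S')\ge\sum_{v\in S}\frac{w(v)}{\Delta+1-d(v)}\ge\frac4{(\Delta+1)^2}\sum_{v\in S}d(v)w(v)\ge\frac{w(\Gamma(S'))}{\gamma}.$$

This set is nonempty and violates (2), a contradiction. □

### 3.2 Weights for Which BP-MWIS Does Not Converge

Both lower bounds use weights for which a part of the optimal solution sends zero messages in even iterations. As in [7], we give very small weights to the nodes that play no role.

**Lemma 3.5.** *Let $I$ be the unique MWIS, let $T\subseteq I$, let $\emptyset\ne S\subseteq V\setminus I$, and let $0\le\eta<1$. Suppose that*

- *$w(v)=1$ and $w(\Gamma(\{v\})\setminus T)\le\eta$ for all $v\in S$, and*
- *$w(u)\le(1-\eta)(|N(u)\cap S|-1)$ for all $u\in T$.*

*Then BP-MWIS does not converge to the correct solution.*

*Proof.* Otherwise there is an even $k$ with $b^{k+1}_v\le b^k_v<0$ for all $v\notin I$. By Lemma 2.3, all messages between nodes outside $I$ vanish in iteration $k$. By (5), they vanish in all even iterations $j\le k$.

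We show by induction that the messages from $T$ also vanish in these iterations. This is true for $j=0$. If it is true for $j$, then each $v\in S$ receives a total of at most η, because no message exceeds the weight of its sender. So $b^j_v\ge1-\eta$, and $v$ sends at least $1-\eta$ to every neighbor in iteration $j+1$. By the second assumption, all messages from $T$ vanish in iteration $j+2$.

In particular, $b^k_v\ge1-\eta>0$ for $v\in S$, a contradiction. □

**Theorem 3.6.** *If $1\le\gamma<\tau(G)$, then there are γ-LP-stable weights on $G$ for which BP-MWIS does not converge to the correct solution.*

*Proof.* There are disjoint sets $S,T$, with $T$ independent, such that

$$e(S,T)>\gamma|S|+|T|.\tag{10}$$

Choose them with $|S|+|T|$ minimum. Then $S\neq\emptyset$, every node of $S$ has a neighbor in $T$, and every node of $T$ has at least two neighbors in $S$.

Let $\emptyset\ne S'\subseteq S$ and $T'=N(S')\cap T$. We have $e(S,T)=e(S,T')+e(S\setminus S',T\setminus T')$, and the pair $(S\setminus S',T\setminus T')$ does not satisfy (10). Subtracting gives

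$$\sum_{u\in T'}\bigl(|N(u)\cap S|-1\bigr)>\gamma|S'|.\tag{11}$$

Extend $T$ to a maximal independent set $I$. It is disjoint from $S$. For a small $\eta>0$, define

$$w(v)=\begin{cases}1&\text{if }v\in S,\\ (1-\eta)(|N(v)\cap S|-1)&\text{if }v\in T,\\ \eta/n&\text{if }v\in I\setminus T,\\ \eta/(\gamma n^2)&\text{otherwise.}\end{cases}$$

We check (2) for a nonempty set $X\subseteq V\setminus I$. If $X$ meets $S$, then (2) follows for small η from (11) with $S'=X\cap S$. Otherwise $\gamma w(X)<\eta/n\le w(\Gamma(X))$, since $\Gamma(X)\ne\emptyset$ by the maximality of $I$. Thus $w$ is γ-LP-stable with optimum $I$, and Lemma 3.5 applies. □

Next we show that the quadratic dependence on Δ in Theorem 3.4 is necessary.

**Theorem 3.7.** *For every prime power $q$, there is an instance of maximum degree $2q-1$ that is γ-stable for all $1\le\gamma<(q^2-1)/2$ and on which BP-MWIS does not converge to the correct solution.*

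*Proof.* Let $S$ be the set of points of the affine plane $\mathbb F_q^2$, and let $I$ be the set of non-vertical lines. Join each point to the $q$ lines of $I$ through it and to the $q-1$ other points on its vertical line. Give weight 1 to the points and weight $q-1$ to the lines.

A nonempty independent set $S'\subseteq S$ has $s\le q$ points. Two points lie on at most one common line, so

$$|\Gamma(S')|\ge sq-\binom s2\ge\frac{s(q+1)}2.$$

Hence $w(\Gamma(S'))\ge\frac{q^2-1}2\,w(S')$, and stability follows from Lemma 1.2. Lemma 3.5 applies with $T=I$ and $\eta=0$. □

For every $\Delta\ge3$ there is a power of two $q$ with $(\Delta+1)/4<q\le(\Delta+1)/2$. So the stability needed on all graphs of maximum degree at most Δ is $\Theta(\Delta^2)$.

## 4 Convergence of BP with Clique Constraints

We now return to arbitrary positive weights and let the formulation vary. Call a clique family *nested* if its cliques can be partitioned into classes and colored red or blue so that the following hold.

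- **(N1)** Every node lies in at most one red and at most one blue clique of each class.
- **(N2)** The bipartite graph $F$ that joins each class to the nodes of its cliques is a tree.
- **(N3)** $F$ can be rooted so that the parent of each non-root class lies in only one clique of that class.

A bipartite matching problem gives a nested family with one class. Its nodes are the edges of the bipartite graph, and its red and blue cliques are the stars on the two sides. To obtain further examples, take a node of a nested family and add it to one clique of a new, disjoint bipartite matching problem. Repeating this step produces families with many cycles and with nodes in arbitrarily many cliques.

**Theorem 4.1.** *For a clique family $\mathcal K$, the following are equivalent.*

*(a) BP-$\mathcal K$ converges to the correct solution for all positive weights for which the MWIS is unique.*

*(b) $H$ has no odd cycle, and for every $U\subseteq V$, at most $|U|$ cliques of $\mathcal K$ contain two or more nodes of $U$.*

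*(c) $\mathcal K$ is nested.*

For $\mathcal K=E$, condition (b) says that $G$ is bipartite and has at most one cycle. Section 4.1 proves that (b) implies (c) and that (c) implies (a). Section 4.2 proves that (a) implies (b).

We call the second part of (b) the *counting condition*. It has the following consequence:

(∗) *No subgraph of $H$ in which all cliques have degree two has more edges than vertices.*

Indeed, such a subgraph with $r$ cliques and node set $U$ would satisfy $2r>r+|U|$.

### 4.1 Families for Which BP Converges

We start with the structure of the families. The parity argument for three paths below is standard for matrices without odd cycles (compare [6, 16]).

**Lemma 4.2.** *If (b) holds, then $\mathcal K$ is nested.*

*Proof.* The *blocks* of $H$ are its bridges and its maximal 2-connected subgraphs. Suppose that a node $v$ has three neighbors in one block. The block stays connected when $v$ is deleted. A minimal tree joining these neighbors then gives three internally disjoint paths from $v$ to some vertex $z$. If $z$ is a node, this contradicts (∗). If $z$ is a clique, then the three lengths are odd, and two of them are congruent modulo 4. These two paths form an odd cycle. So every node has at most two neighbors in each block.

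Consider the tree that joins each block to its vertices. Contract all edges between blocks and cliques, and let the cliques in each contracted part form a class. The resulting tree is $F$, which proves (N2).

Contracting a tree creates no parallel edges. So all edges of $H$ between a node $v$ and a class $\mathcal C$ lie in one block, and there are at most two of them. If there are two, we call the edge $(\mathcal C,v)$ of $F$ *double*. In that case $v$ lies on a cycle of $H$ whose cliques belong to $\mathcal C$. View each such $v$ as an edge between its two cliques in $\mathcal C$. The resulting multigraph on $\mathcal C$ is bipartite, since $H$ has no odd cycle. A proper 2-coloring gives (N1).

The *side* of a double edge $(\mathcal C,v)$ is the component containing $\mathcal C$ after this edge is deleted from $F$. We claim that any two sides intersect. Suppose that the sides of $(\mathcal C,v)$ and $(\mathcal C',v')$ are disjoint. Then $v'$ is not in the first side, since otherwise its neighbor $\mathcal C'$ would be too. Likewise, $v$ is not in the second side.

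Take a cycle through $v$ with cliques in $\mathcal C$, a cycle through $v'$ with cliques in $\mathcal C'$, and a path in $H$ from $v$ to $v'$, possibly of length zero. The nodes and cliques of the first side are separated from the rest of $H$ by $v$, and those of the second by $v'$. So the path avoids both sides, and the cycles are disjoint except when they share $v=v'$. The union of the path and the cycles contradicts (∗).

Pairwise intersecting subtrees of a tree have a common vertex. Root $F$ at a vertex common to all sides. Then $v$ is a child of $\mathcal C$ for every double edge $(\mathcal C,v)$, which is (N3). □

Let $w^*$ be the largest weight. Let $\delta>0$ be the difference between the weights of the unique MWIS $I$ and a second-heaviest independent set. Deleting a node from $I$ shows that $\delta\le w^*$.

**Theorem 4.3.** *Let $\mathcal K$ be nested and let the MWIS be unique. Then all estimates of BP-$\mathcal K$ are correct in every iteration $k>8|\mathcal K|\,w^*/\delta$. This holds for arbitrary real initial messages.*

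As in [3, 7, 15], we compare two solutions on the computation tree. Projecting their difference to a feasible direction of the LP is an idea from [14, 15]. The difficulty here is that the difference can branch repeatedly. We control the branching with (N3).

*Proof.* By (N2), all cliques on a cycle of $H$ belong to one class. By (N1), their colors alternate. So $H$ has no odd cycle, and Theorem 1.1 applies.

Suppose that the estimate of $v_0$ is not correct in iteration $k\ge1$. Let $\tilde I$ be the set of $I$-labeled nodes of $\mathcal T^k(v_0)$. By Theorem 2.2, some MWIS $J$ of this tree differs from $\tilde I$ at the root. Below, $w$ denotes the original weights. We will modify $J$ only at non-boundary nodes, so the initial messages play no role.

*Step 1: closed sets.* Call a set $X$ of tree nodes *closed* if $X\setminus\tilde I$ is independent and contains no boundary node, and $X$ contains every node of $\tilde I$ that shares a clique with a node of $X\setminus\tilde I$. Let $c_v$ be the number of $v$-labeled nodes in a closed set $X$. We claim that

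$$w(X\cap\tilde I)-w(X\setminus\tilde I)\ge\delta\max_v c_v.\tag{12}$$

Let $K\in\mathcal K$ contain a node $u\in I$. Every node of $X$ with label in $K\setminus\{u\}$ shares a $K$-labeled clique with a $u$-labeled node of $X$. Different nodes give different $u$-labeled nodes, since $X\setminus\tilde I$ is independent. Hence $\sum_{v\in K\setminus\{u\}}c_v\le c_u$.

Put $x_v=1-\theta c_v$ for $v\in I$ and $x_v=\theta c_v$ otherwise. For small $\theta>0$, this vector is feasible for LP-$\mathcal K$. Write it as a convex combination of independent sets. The sets other than $I$ have total coefficient at least $\theta\max_v c_v$, and each weighs at most $w(I)-\delta$. This proves (12).

*Step 2: the alternating tree.* Consider the subgraph induced by the nodes of $J\triangle\tilde I$ and their adjacent cliques. Let $D$ be its component that contains the root. Each clique of $D$ has at most one neighbor in $J$ and at most one in $\tilde I$, so it has at most one child in $D$.

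If $D$ contains no boundary node, then its node set $X$ is closed. The set $J\triangle X$ is independent, and it is heavier than $J$ by (12). So $D$ contains a boundary node. Call a clique of $D$ *deep* if a boundary node of $D$ is among its descendants.

Let $q_1$ be a deep clique with parent $p_0$ and with label in a class $\mathcal C$. Define a *strand* $p_0,q_1,p_1,q_2,\dots$ as follows, for as long as possible. The node $p_i$ is the child of $q_i$ in $D$, and $q_{i+1}$ is the child of $p_i$ with label in $\mathcal C$. The latter is unique by (N1). The other children of $p_i$, for $i\ge1$, are its *offshoots*, and their labels lie in other classes. Since $q_1$ is deep, there is a least $L\ge1$ such that $p_L$ is a boundary node or has a deep offshoot.

*Step 3: strands are short.* We claim that

$$L\le4|\mathcal C|\,w^*/\delta.\tag{13}$$

Since $\delta\le w^*$, we may assume that $L\ge3$. The nodes $p_0,\dots,p_L$ alternate between $\tilde I$ and $J$. Let $p_i$ and $p_j$ be the first and last of them in $\tilde I$. Let $X$ consist of $p_i,\dots,p_j$ and all nodes of $D$ below the offshoots of $p_{i+1},\dots,p_{j-1}$. None of these offshoots is deep, so $X$ is closed.

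The set $X'=X\setminus\{p_i,p_j\}$ contains no boundary node. It contains every node of $J$ that shares a clique with a node of $X'\cap\tilde I$. So $J\triangle X'$ is independent, and the optimality of $J$ gives $w(X'\cap\tilde I)\le w(X'\setminus\tilde I)$. The left-hand side of (12) is therefore at most $2w^*$.

At least $L/2$ of the nodes $p_i,\dots,p_j$ lie in $\tilde I$. They have at most $|\mathcal C|$ different labels, since each clique contains at most one node of $I$. Hence $\max_v c_v\ge L/(2|\mathcal C|)$, and (12) gives (13).

*Step 4: each class is used at most twice.* Start a strand at a deep child of the root. Follow it to $p_L$, start a new strand at a deep offshoot of $p_L$, and repeat until a boundary node is reached. The values $L$ of these strands add up to $k$. Their classes, and the labels of the nodes at which they start, form a walk $v_0,\mathcal C_1,v_1,\mathcal C_2,\dots$ in $F$.

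This walk never takes a downward step followed by an upward step. It cannot do so at a node, because $\mathcal C_{r+1}\ne\mathcal C_r$. To do so at a class $\mathcal C_r$, both $v_{r-1}$ and $v_r$ would have to be the parent of $\mathcal C_r$. The nodes $p_0$ and $p_L$ of that strand would then have the same label. Since membership in $\tilde I$ alternates, $L$ would be even. The colors of the cliques also alternate, so $q_1$ and $q_L$ would have different colors. The parent would thus lie in two cliques of $\mathcal C_r$, contrary to (N3).

So the walk first ascends and then descends, and it visits each class at most twice. Summing (13) gives $k\le8|\mathcal K|w^*/\delta$. □

The order of this bound cannot be improved, even for edge constraints. Take an even cycle, so that $|\mathcal K|=n$. Give one node weight $1+\delta$, where $0<\delta<1$, and all others weight 1. For $v\notin I$ and even $k$, the computation tree is a path with $2k+1$ nodes. It has an independent set of weight $k+1$ that contains the root. Every independent set without the root weighs at most $k+\delta\lceil(2k+1)/n\rceil$. For small δ, the estimate of $v$ is therefore wrong in all even iterations up to $\Omega(n/\delta)$.

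### 4.2 Families for Which BP Does Not Converge

Making nodes light does not remove the constraints among the remaining nodes. We therefore need an obstruction that accounts for all cliques on a node set.

For $U\subseteq V$, let $H_U$ be the subgraph of $H$ induced by $U$ and the cliques with at least two nodes in $U$. A clique with exactly two nodes in $U$ is a *link*, and we view it as an edge between these nodes. A nonempty set $U$ is a *knot* if the links connect $U$ and every node has degree at least two in $H_U$.

**Lemma 4.4.** *If (b) fails, then there is a knot $U$ for which $H_U$ is not an even cycle.*

*Proof.* We distinguish two cases.

**Case 1: the counting condition fails.** Let $U$ be a minimal violating set, and select $|U|+1$ cliques of $H_U$. Every node $v\in U$ lies in at least two selected links, since otherwise $U\setminus\{v\}$ would also violate the condition. So at least $|U|$ of the selected cliques are links. If all of them are links, then some component has more links than nodes, and by minimality this component is all of $U$.

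Otherwise, the selected links form disjoint cycles that cover $U$, and the remaining clique $K$ has at least three nodes in $U$. The cycles through any two of these nodes already violate the condition, together with $K$. By minimality there are at most two cycles. Then two nodes of $K$ lie on the same cycle, and by minimality there is only one cycle.

In both situations $U$ is a knot. Since $H_U$ has more cliques than nodes, it is not a cycle.

**Case 2: the counting condition holds, but $H$ has an odd cycle.** If this cycle has no chord, then its nodes form the required knot. Otherwise, let $Z$ be a shortest cycle of $H$ that has a chord. Two non-crossing chords of $Z$, possibly with a common end, would give a shorter cycle with a chord. Two crossing chords would give a subdivision of the complete graph on two nodes and two cliques. This subdivision contains three internally disjoint paths between the two nodes, contrary to (∗).

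So $Z$ has exactly one chord. Let $U$ be its node set. All but one of the cliques of $Z$ are links, so $U$ is a knot. Because of the chord, $H_U$ is not a cycle. □

**Theorem 4.5.** *If (b) fails, then there is a nonempty open set of positive weight vectors for which the MWIS is unique but BP-$\mathcal K$ does not converge to the correct solution.*

*Proof.* Let $U$ be the knot from Lemma 4.4. Ties between independent sets occur only on finitely many hyperplanes, which we may remove from any open set of weights.

**Case 1: $H_U$ is an odd cycle.** Give weight 1 to the nodes of $U$ and weight 0 to the others. Every independent set then weighs at most $(|U|-1)/2$, whereas LP-$\mathcal K$ has value at least $|U|/2$. For all sufficiently close positive weights, the LP optimum is therefore non-integral, and Theorem 2.1 applies.

**Case 2: $H_U$ is not a cycle.** Call a node of $U$ *heavy* if it has degree at least three in $H_U$, and *plain* otherwise. Call the nodes outside $U$ *light*.

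Every cycle of $H_U$ contains a heavy node. Indeed, a cycle of plain nodes contains every edge of $H_U$ at these nodes. Since the links connect $U$, it would contain all of $U$ and be equal to $H_U$.

For an edge $(K,v)$ of $H_U$, let $h(K,v)$ be the largest $\ell\ge0$ for which $H_U$ has a non-backtracking walk $v,K,u_1,K_1,\dots,u_\ell$ with all $u_i$ plain. The $u_i$ are distinct by the previous paragraph, so $h(K,v)\le n$.

Let $w^0$ be $3/2$ on heavy nodes, 1 on plain nodes, and 0 on light nodes. Put $M=|\mathcal K|$ and $\eta=(M+2)\varepsilon$, where $\varepsilon>0$ is so small that $\varepsilon+M(n+1)\eta\le1/8$. Let $w$ be any positive vector with $\|w-w^0\|_\infty<\varepsilon$. A clique outside $H_U$ never sends more than ε to a node of $U$. We prove by induction that, for even $k$ and all edges of $H_U$,

$$m^k_{K\to v}\le(h(K,v)+1)\,\eta.\tag{14}$$

This holds for $k=0$. Assume it for some even $k$. Then every message to a node of $U$ in iteration $k$ is at most $(n+1)\eta$. Hence, for every clique $K'$ and distinct $u,u'\in K'\cap U$,

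$$b^k_u\ge\frac78\qquad\text{and}\qquad m^{k+1}_{K'\to u}\ge w^0(u')-\frac18\ge\frac78.\tag{15}$$

We bound the term of each $u\in K\setminus\{v\}$ in the maximum (3) that defines $m^{k+2}_{K\to v}$.

- If $u$ is light, the term is at most ε.
- If $u$ is heavy, it lies in at least two other cliques of $H_U$. By (15), the term is at most $(3/2+\varepsilon-7/4)_+=0$.
- If $u$ is plain, let $K'$ be its other clique in $H_U$, and choose $u'\in K'\cap U$ with $u'\ne u$. If $u'$ is heavy, the term is at most $(1+\varepsilon-11/8)_+=0$. Otherwise, let $K''$ be the other clique of $u'$ in $H_U$. Then $m^{k+1}_{K'\to u}\ge1-(M+1)\varepsilon-m^k_{K''\to u'}$, so the term is at most

$$\eta+m^k_{K''\to u'}\le\bigl(h(K'',u')+2\bigr)\eta\le h(K,v)\,\eta.$$

This proves (14), and hence (15), for all even $k$. Every $u\in U$ lies in at least two cliques of $H_U$. Thus $b^k_u>0$ and $b^{k+1}_u\le3/2+\varepsilon-7/4<0$ for all even $k$. The estimate of every node of $U$ oscillates forever. □

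Lemma 4.2 and Theorems 4.3 and 4.5 together prove Theorem 4.1.

## 5 Concluding Remarks

The restriction to one cycle in the theorem of Cornelissen and Manthey [7] is a density condition, and both of our characterizations extend it as such. For edge constraints, the density $\tau(G)$ is exactly the LP-stability that guarantees correctness. For clique constraints, correctness for all weights with a unique optimum is equivalent to the counting condition together with the absence of odd cycles.

Two questions remain open. For Bilu–Linial stability on non-bipartite graphs, we have determined the worst-case order $\Theta(\Delta^2)$, but neither the constant nor the threshold of each individual graph. We also do not know the stability threshold of a general clique family that is not nested.
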